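# Recovery of off-the-grid spikes by continuous orthogonal matching pursuit without sliding: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns the localization of separated spikes by Continuous Orthogonal Matching Pursuit (COMP) without sliding. Bénard, Traonmilin, Aujol and Soubies gave a guarantee for this algorithm under a restricted isometry property. We prove their theorem with one elementary lemma and a three-step induction. The same proof allows a restricted isometry constant of order $K^{-1/2}$ instead of $K^{-2}$ for $K$ spikes, and it gives a smaller localization error.

**Keywords:** off-the-grid sparse recovery, orthogonal matching pursuit, restricted isometry property, dipoles

## 1. Introduction

In sparse spike estimation, one observes $y=Ax_0\in\mathbb C^m$, where $A$ is a linear operator on measures and

$$x_0=\sum_{i=1}^K a_i\delta_{t_i}.$$

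The real amplitudes $a_i$ and the positions $t_i$ are unknown. The positions lie in a set $\mathcal D\subset\mathbb R^d$ and are separated, so that $x_0$ belongs to the model

$$\Sigma_{K,\epsilon}:=\Big\{\sum_{i=1}^K a_i\delta_{t_i}:\ a_i\in\mathbb R,\ t_i\in\mathcal D,\ \|t_i-t_j\|_2>\epsilon\text{ for }i\ne j\Big\}.$$

COMP without sliding selects positions one at a time and never moves them afterwards. It is used in [1] to initialize a projected gradient descent. Its analysis is the subject of the main theorem of Bénard, Traonmilin, Aujol and Soubies [2, Theorem 3.3]: under a restricted isometry property (RIP), each of the first $K$ selected positions is close to a true one. Our purpose is to prove this theorem simply.

### 1.1. Contributions

As in [2], the measurements are noiseless. After recalling the algorithm in Section 2, we obtain the following.

- In Section 3, we state a recovery theorem that contains [2, Theorem 3.3] with its original constants. It also contains the fixed-amplitude result [2, Theorem 3.4].
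- In Appendix A, we prove the only lemma we need: in the Voronoi cell of a true spike, correlations with the residual are determined by that spike's share of the residual, up to a small error.
- In Appendix B, we prove the theorem by applying this lemma to single spikes and to one difference of spikes.

The argument in [2] uses ten lemmas, a proposition comparing correlations on three regions, and an induction. It controls the fitted amplitudes by inverting a Gram matrix, using Gershgorin's theorem and numerical estimates. Here the amplitudes are controlled directly by the orthogonality of the residual, and only two kinds of cells have to be distinguished. No result of [2] is used.

### 1.2. Related work

The setting, the induction on iterations and the splitting of the residual into dipoles are those of [2]. We know of no other proof of its theorem. Kernel norms, dipoles and their coherence come from [7, 10].

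The closest analysis of COMP in another model is by Han, Huang, Wang and Zhang [8], who treat preconditioned one-dimensional Fourier measurements. They propagate a localization error weighted by the amplitudes, as we do. Their proof relies on estimates for the squared Fejér kernel and its derivatives. A related greedy method is studied in [5], and exact recovery for special kernels in [6].

Two standard ideas enter our proof. The first is that a RIP controls scalar products by polarization [3], which Davenport and Wakin [4] applied to discrete OMP. The second is to locate the maximizer of a perturbed function by bounding increments of the perturbation, as in the theory of M-estimators [11, Section 3.2].

## 2. COMP without sliding: definition

As the amplitudes are real, $\mathbb C^m$ is given the real scalar product $\langle u,v\rangle=\operatorname{Re}\sum_k u_k\overline{v_k}$. This is the product that appears in [2, Lemma A.3].

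**Algorithm 1** (COMP without sliding). Set $r^{(0)}=y$. For $l=1,\dots,K$:

1. choose $s_l\in\arg\max_{s\in\mathcal D}|\langle A\delta_s,r^{(l-1)}\rangle|$;
2. choose $b^{(l)}\in\arg\min_{b\in\mathbb R^l}\|y-A\sum_{i\le l}b_i\delta_{s_i}\|_2$;
3. set $r^{(l)}=y-A\sum_{i\le l}b^{(l)}_i\delta_{s_i}$.

Our results hold for every run, however ties are broken. The least-squares step gives

$$\langle A\delta_{s_i},r^{(l)}\rangle=0\qquad\text{for } i\le l. \tag{1}$$

The absolute value in step 1 follows [2, Proposition B.1] and is needed for signed amplitudes. The search takes place on the set $\mathcal D$ where the RIP is assumed. This set is arbitrary, so the convention of that proposition, where both the search and the RIP range over $\mathbb R^d$, is included.

## 3. Recovery guarantees for COMP without sliding

### 3.1. Definitions

**Definition 1** (Kernel scalar product)**.** Let $h(s,t)=e^{-\|s-t\|_2^2/(2\sigma^2)}$. The formula $\langle\delta_s,\delta_t\rangle_h=h(s,t)$ extends bilinearly to a scalar product on finite sums of spikes, with norm $\|\cdot\|_h$.

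For $0\le u<1$, put $\rho(u):=\sqrt{2\sigma^2\ln\frac1{1-u}}$. This function is increasing, and

$$\|\delta_s\|_h=1,\qquad \tfrac12\|\delta_s-\delta_t\|_h^2=1-h(s,t),\qquad 1-h(s,t)\le u\iff\|s-t\|_2\le\rho(u). \tag{2}$$

**Definition 2** (Dipoles)**.** A $\xi$-dipole is a measure $a\delta_t-b\delta_s$ with $a,b\in\mathbb R$, $s,t\in\mathbb R^d$ and $\|t-s\|_2\le\xi$. Single spikes are special cases. Two dipoles are $\frac\epsilon3$-separated when the distance between their supports exceeds $\frac\epsilon3$.

**Assumption 1** (Coherence $\mu$ for $\xi$-dipoles)**.** Any two $\frac\epsilon3$-separated $\xi$-dipoles satisfy $|\langle\pi,\pi'\rangle_h|\le\mu\|\pi\|_h\|\pi'\|_h$.

This is [2, Assumption 1], the absolute value being obtained by changing the sign of $\pi$. If it holds for one width $\xi$, it holds for all smaller widths.

**Definition 3** (RIP)**.** Let $\mathcal S:=\Sigma_{K,\epsilon/3}-\Sigma_{K,\epsilon/3}$ and $0<\gamma<1$. The operator $A$ has the $\gamma$-RIP on $\mathcal S$ if

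$$\big|\,\|Az\|_2^2-\|z\|_h^2\,\big|\le\gamma\|z\|_h^2\qquad\text{for all }z\in\mathcal S.$$

### 3.2. Main theorem

From now on, $K\ge1$ and $x_0=\sum_{i=1}^Ka_i\delta_{t_i}\in\Sigma_{K,\epsilon}$ has nonzero amplitudes. We write $a_{\min}=\min_i|a_i|$ and $\alpha=\max_i|a_i|/a_{\min}$. The points $s_1,\dots,s_K$ are the output of Algorithm 1 for $y=Ax_0$.

**Theorem 3.1.** *Suppose that*

$$\theta:=\alpha\big(K\mu+\sqrt{2K}\,\gamma\big)\le\tfrac16,$$

*that $A$ has the $\gamma$-RIP on $\mathcal S$, and that Assumption 1 holds for $\xi$-dipoles with $\xi:=\rho(2\theta)$. Then the true spikes can be numbered so that*

$$|a_i|\,\|\delta_{t_i}-\delta_{s_i}\|_h\le2\theta\,a_{\min},\qquad i=1,\dots,K. \tag{3}$$

*In particular, by (2), $\|s_i-t_i\|_2\le\rho(2\theta^2)\le\xi$ for every $i$.*

The proof is in Appendices A and B. The main theorem of [2] follows at once.

**Corollary 3.2** ([2, Theorem 3.3])**.** *Suppose that*

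$$\mu+\gamma\le\frac1{5K(4K\alpha-1)},\qquad\text{and let}\qquad \xi_0:=\sqrt{2\sigma^2\ln\frac1{1-(4K\alpha-1)(\mu+\gamma)}}.$$

*If $A$ has the $\gamma$-RIP on $\mathcal S$ and Assumption 1 holds for $\xi_0$-dipoles, then each of $s_1,\dots,s_K$ is within distance $\xi_0$ of a true position. These $K$ true positions can be taken distinct.*

*Proof.* Since $\sqrt{2K}\le\frac32K$ and $K\alpha\ge1$,

$$2\theta\le3K\alpha(\mu+\gamma)\le(4K\alpha-1)(\mu+\gamma). \tag{4}$$

Hence $\theta\le\frac1{10}$ and $\xi\le\xi_0$, and Theorem 3.1 applies. □

The width $\xi_0$ is that of the dipoles to which [2] applies Assumption 1. The additional hypothesis $\epsilon^2>18\ln(10/9)\sigma^2$ made there is not needed.

Proving the stronger estimate (3) is what keeps the induction short. A large spike that is slightly misplaced leaves a remainder, which could attract the algorithm more than a small spike that has not been found. Estimate (3) makes every such remainder small compared with $a_{\min}$.

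This also settles a case that appears to be missing from the proof of Proposition B.1 in the version of [2] that we used. There, correlations with earlier dipoles are bounded by Lemma B.1. That lemma requires the candidate point to be $\frac\epsilon3$-separated from those dipoles, so it does not cover candidates near a spike already found.

### 3.3. Signals with fixed amplitudes

Theorem 3.4 of [2] concerns the case $a_1=\dots=a_K=1$. It gives the radius $\xi_0$, with $\alpha=1$, under the condition $\mu+\gamma\le\frac1{10(4K-1)}$. By (4), this condition implies $\theta\le\frac1{20}$ and $\xi\le\xi_0$, so the result is another case of Theorem 3.1.

The conclusion also holds if the fitted amplitudes are set to $1$ instead of being computed by least squares. Indeed, (1) is used only to prove (8) below, which then follows directly from the induction hypothesis.

### 3.4. Consequence for the number of measurements

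The authors of [2] ask whether their condition on $\gamma$ can be weakened as a function of $K$. The condition $\theta\le\frac16$ holds as soon as

$$\mu\le\frac1{12\alpha K}\qquad\text{and}\qquad\gamma\le\frac1{12\alpha\sqrt{2K}}.$$

The order $K^{-1/2}$ is the one that is sufficient, and cannot be improved, for $K$-step recovery by discrete OMP [4, 9].

Following [7], the count in [2, Section 3.4] takes $m$ of order $\gamma^{-2}K^2d$ random measurements, up to logarithmic factors. For fixed $\alpha$, the same count now gives $K^3d$ instead of $K^6d$.

## 4. Conclusion

The recovery guarantee for COMP without sliding follows from one local estimate on correlations. Applied to single spikes, this estimate controls the residual and shows that each iteration enters a new Voronoi cell. Applied to the difference between the selected spike and the true one, it gives the precision needed for the next iteration. We have not tried to optimize the constant $\frac16$.

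## A. Appendix: A local estimate on correlations

In both appendices, the hypotheses of Theorem 3.1 are in force. Put $\eta:=K\mu+\sqrt{2K}\,\gamma$, so that $\theta=\alpha\eta>0$. The numbers $K\mu$, $\gamma$ and $\eta$ are all at most $\frac16$. Define

$$V_i:=\{s\in\mathcal D:\ \|s-t_i\|_2\le\|s-t_k\|_2\text{ for all }k\},\qquad B_i:=\{s\in\mathcal D:\ \|s-t_i\|_2\le\xi\}.$$

The Voronoi cells $V_i$ cover $\mathcal D$.

Two unit spikes at distance $2\xi$ have scalar product $(1-2\theta)^4\ge\frac{16}{81}>\mu$. By Assumption 1 they are not $\frac\epsilon3$-separated, so $\xi\le\frac\epsilon6$. Moreover, if $s\in V_j$ and $i\ne j$, then $\epsilon<\|t_i-t_j\|_2\le2\|s-t_i\|_2$. Therefore

$$\|s-u\|_2>\tfrac\epsilon2-\xi\ge\tfrac\epsilon3\qquad\text{for } s\in V_j,\ u\in B_i,\ i\ne j. \tag{5}$$

In particular, $B_i$ meets no cell other than $V_i$, so $B_i\subset V_i$.

**Lemma A.1** (Local estimate)**.** *For $i=1,\dots,K$, let $\pi_i$ be a $\xi$-dipole supported in $B_i$, possibly zero, with $\|\pi_i\|_h\le M$. Put $w=\sum_i\pi_i$. Let $\nu$ be a $\xi$-dipole supported in $V_j$, and suppose that the supports of $\nu$ and $\pi_j$ contain at most two points altogether. Then $\nu\in\mathcal S$ and*

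$$\big|\langle A\nu,Aw\rangle-\langle\nu,\pi_j\rangle_h\big|\le\eta M\|\nu\|_h. \tag{6}$$

*Proof.* Choose $p_j,q_j\in V_j$ carrying both $\nu$ and $\pi_j$. For $i\neq j$, choose $p_i,q_i\in B_i$ carrying $\pi_i$. The two points of a pair may coincide. By (5), points with different indices are more than $\frac\epsilon3$ apart. Hence the vector space

$$E=\Big\{\sum_i\lambda_i\delta_{p_i}-\sum_i\lambda_i'\delta_{q_i}:\ \lambda,\lambda'\in\mathbb R^K\Big\}$$

is contained in $\mathcal S$. It contains $\nu$ and $w$.

For $f,g\in E$ of norm $1$, polarization and the RIP give

$$\big|\langle Af,Ag\rangle-\langle f,g\rangle_h\big|\le\tfrac\gamma4\big(\|f+g\|_h^2+\|f-g\|_h^2\big)=\gamma.$$

By homogeneity, $|\langle A\nu,Aw\rangle-\langle\nu,w\rangle_h|\le\gamma\|\nu\|_h\|w\|_h$. Next, Assumption 1 gives

$$\|w\|_h^2\le KM^2+K(K-1)\mu M^2\le2KM^2$$

and

$$\big|\langle\nu,w\rangle_h-\langle\nu,\pi_j\rangle_h\big|\le\sum_{i\ne j}|\langle\nu,\pi_i\rangle_h|\le K\mu M\|\nu\|_h.$$

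Adding the two errors proves (6). □

Taking all $\pi_i=0$ shows that every $\xi$-dipole supported in one cell belongs to $\mathcal S$.

## B. Appendix: Proof of Theorem 3.1

Multiplying $x_0$ by a nonzero real number does not change the positions that the algorithm may select. We may thus assume $a_{\min}=1$, so that $1\le|a_i|\le\alpha$. We prove by induction on $l\in\{0,\dots,K\}$ that the true spikes can be numbered so that

$$|a_i|\,\|\delta_{t_i}-\delta_{s_i}\|_h\le2\theta\qquad\text{for all }i\le l. \tag{7}$$

For $l=0$ there is nothing to prove. Assume (7) for some $l<K$. Write the residual as $r:=r^{(l)}=A\sum_{i=1}^K\pi_i$, where

$$\pi_i:=a_i\delta_{t_i}-b_i^{(l)}\delta_{s_i}\quad(i\le l),\qquad\qquad\pi_i:=a_i\delta_{t_i}\quad(i>l).$$

By (7) and (2), $\|s_i-t_i\|_2\le\rho(2\theta^2)\le\xi$ for $i\le l$. So each $\pi_i$ is a $\xi$-dipole supported in $B_i$. Put

$$M:=\max_{1\le i\le K}\|\pi_i\|_h,\qquad c(s):=\langle A\delta_s,r\rangle.$$

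**a) The spikes already found leave small remainders.** Let $i\le l$. We have $c(s_i)=0$ by (1), so Lemma A.1 with $\nu=\delta_{s_i}$ gives $|\langle\delta_{s_i},\pi_i\rangle_h|\le\eta M$. This bounds the component of $\pi_i$ along the unit vector $\delta_{s_i}$.

The measures $\pi_i$ and $a_i(\delta_{t_i}-\delta_{s_i})$ differ by a multiple of $\delta_{s_i}$. They therefore have the same component orthogonal to $\delta_{s_i}$, and its norm is at most $2\theta$ by (7). Thus

$$\|\pi_i\|_h\le\eta M+2\theta.$$

It follows that $M\le\max(\alpha,\frac M6+\frac13)$. Since $\alpha\ge1$, this forces $M\le\alpha$. Consequently,

$$\eta M\le\theta\qquad\text{and}\qquad\|\pi_i\|_h\le3\theta\quad\text{for }i\le l. \tag{8}$$

**b) The next position lies in a new cell.** Let $s\in V_j$. If $j>l$, Lemma A.1 with $\nu=\delta_s$ gives

$$|c(s)-a_jh(s,t_j)|\le\theta. \tag{9}$$

In particular, $|c(t_j)|\ge1-\theta\ge5\theta$ for every $j>l$.

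If $j\le l$, apply the lemma with $\nu=\delta_s$ and with $\pi_j$ replaced by $0$. It gives $|\langle A\delta_s,r-A\pi_j\rangle|\le\theta$. Both $\delta_s$ and $\pi_j$ belong to $\mathcal S$, so the RIP and (8) yield

$$|c(s)|\le\theta+\|A\delta_s\|_2\|A\pi_j\|_2\le\theta+3(1+\gamma)\theta<5\theta.$$

As $l<K$, the maximizer $s_{l+1}$ of $|c|$ lies in a cell $V_j$ with $j>l$.

**c) The next position is accurate.** Keep this index $j$ and write $s=s_{l+1}$. Changing the signs of $x_0$ and $b^{(l)}$ if necessary, assume $a_j>0$. Then $c(s)\ge-\theta$ by (9), while $|c(s)|\ge c(t_j)\ge5\theta$ by maximality. Hence

$$c(s)\ge c(t_j). \tag{10}$$

Applying (9) to both sides gives $a_j\big(1-h(s,t_j)\big)\le2\theta$. Since $a_j\ge1$, (2) shows that $\nu:=\delta_{t_j}-\delta_s$ is a $\xi$-dipole.

Both $\nu$ and $\pi_j=a_j\delta_{t_j}$ are supported in $\{t_j,s\}\subset V_j$, so Lemma A.1 applies. Moreover, $\langle A\nu,r\rangle=c(t_j)-c(s)\le0$ by (10). Using (2) and (8), we get

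$$\frac{a_j}2\|\nu\|_h^2=\langle\nu,\pi_j\rangle_h\le\langle A\nu,r\rangle+\theta\|\nu\|_h\le\theta\|\nu\|_h.$$

Thus $a_j\|\delta_{t_j}-\delta_{s_{l+1}}\|_h\le2\theta$. Exchanging the labels $j$ and $l+1$ of the true spikes gives (7) for $l+1$. This completes the induction, and (7) for $l=K$ is (3). □
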